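# A Short Analysis of the Adversarial Model for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two guarantees of ARMOR, the model-based offline reinforcement learning (RL) method of Bhardwaj, Xie, Boots, Jiang and Cheng. The first guarantee is that ARMOR competes with any policy covered by the data, provided the reference policy is also covered. The second is that it does no worse than the reference policy, covered or not. We write the exponentiated excess loss of one sample as a product of three factors and apply Hölder's inequality. This controls transitions and rewards together, directly in the error measure used by the theorem. One application of Markov's inequality then replaces the four concentration bounds of the original analysis. Both theorems follow at full strength, with explicit constants.

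## 1 Introduction

In offline RL, a learner must choose a policy using only previously recorded transitions. A model-based learner can keep every model that fits the record well and plan against the least favorable one (Uehara and Sun, 2022). ARMOR (Bhardwaj et al., 2023) applies this idea to the *advantage* of a policy over a given reference, following the relative pessimism of Cheng et al. (2022).

The analysis of such a method needs two facts: the true model is kept, and every model that is kept is accurate on the data distribution. ARMOR's loss has two parts, a log-likelihood for transitions and a squared error for rewards. Its original proof establishes each fact for each part, which takes four concentration bounds. These rely on an independent copy of the dataset, two likelihood lemmas of Agarwal et al. (2020), and two regression results of Xie et al. (2021).

In this work, we show that one inequality is enough. If $X$ is the excess loss of a model on one sample and $w$ is its transition likelihood ratio, then

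$$
e^{-X}=\min(w,1)\cdot\max(w,1)\cdot(\text{reward factor}).
$$

The means of these factors are at most $1-\tau$, $1+\tau$ and $e^{-u^2/2}$, where $\tau$ is the model's total variation error and $u$ is its scaled reward error. Their product is at most $e^{-(\tau^2+u^2)/2}$, and $\tau^2+u^2$ is exactly the quantity that defines coverage in the theorem.

The min–max factorization comes from the proof of Le Cam's inequality. Exponential moments of a combined likelihood and reward loss were studied by Agarwal and Zhang (2022). Appendix B describes these and other antecedents.

## 2 Preliminaries

**Markov Decision Process.** All models share a state space $\mathcal S$, an action space $\mathcal A$, an initial distribution $d_0$ and a discount $\gamma\in[0,1)$. A model $M$ specifies rewards $R_M(s,a)\in[0,1]$ and transition densities $P_M(\cdot\mid s,a)$ with respect to a common base measure. For a policy $\pi:\mathcal S\to\Delta(\mathcal A)$, its value function in $M$ is $V_M^\pi$ and its return is $J_M(\pi)=\mathbb E_{d_0}[V_M^\pi]$. All value functions lie in $[0,V_{\max}]$, with $V_{\max}\ge1$.

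The true model is $M^\star=(P^\star,R^\star)$, and $J=J_{M^\star}$. The normalized discounted state-action occupancy of $\pi$ in $M^\star$ is $d^\pi$. We write $\mathrm{TV}(p,q)=\frac12\int|p-q|$, so that

$$
\int\min(p,q)=1-\mathrm{TV}(p,q),\qquad \int\max(p,q)=1+\mathrm{TV}(p,q). \tag{1}
$$

**Offline RL.** The dataset $\mathcal D$ contains $n$ i.i.d. tuples $(s,a,r,s')$, where $(s,a)\sim\mu$, $s'\sim P^\star(\cdot\mid s,a)$, and $r\in[0,1]$ satisfies $\mathbb E[r\mid s,a]=R^\star(s,a)$. The reward may be deterministic or noisy, and its noise may depend on $s'$. The learner is given a policy class $\Pi$, a finite model class $\mathcal M$ and a reference policy $\pi_{\rm ref}$.

**Assumption 1 (Realizability).** $M^\star\in\mathcal M$.

**Assumption 2 (Reference policy).** $\pi_{\rm ref}\in\Pi$.

## 3 ARMOR and Its Guarantees

ARMOR scores each model by the loss

$$
\mathcal E_{\mathcal D}(M)=\sum_{(s,a,r,s')\in\mathcal D}\left[-\log P_M(s'\mid s,a)+\frac{(R_M(s,a)-r)^2}{V_{\max}^2}\right]. \tag{2}
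$$

Given $\alpha\ge0$, it keeps the version space

$$
\mathcal M_\alpha=\Big\{M\in\mathcal M:\ \mathcal E_{\mathcal D}(M)-\min_{M'\in\mathcal M}\mathcal E_{\mathcal D}(M')\le\alpha\Big\}
$$

and returns any

$$
\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \min_{M\in\mathcal M_\alpha}\big[J_M(\pi)-J_M(\pi_{\rm ref})\big]. \tag{3}
$$

As in the original formulation, the maximum is taken to be attained.

### 3.1 An Illustrative Toy Example

Why does it help to split the likelihood ratio? Suppose the next state is a fair coin flip, while a model gives heads probability $3/4$. The ratio $w$ is then $3/2$ or $1/2$ with equal probability. Its mean is $1$, just as for the correct model, so the mean reveals no error.

The factors $\min(w,1)$ and $\max(w,1)$ have means $3/4$ and $5/4$. The product of these means is $1-(1/4)^2$, and the deficit is the squared total variation error. Hölder's inequality bounds a fractional moment by such a product of means, and it accommodates the reward as one more factor.

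### 3.2 Theoretical Analysis

We use the notion of coverage of Bhardwaj et al. (2023).

**Definition 1 (Generalized single-policy concentrability).** Let

$$
\mathcal E^\star_M(s,a)=\mathrm{TV}\big(P_M(\cdot\mid s,a),P^\star(\cdot\mid s,a)\big)^2+\frac{(R_M(s,a)-R^\star(s,a))^2}{V_{\max}^2},
\qquad
\mathfrak C_{\mathcal M}(\pi)=\sup_{M\in\mathcal M}\frac{\mathbb E_{d^\pi}[\mathcal E^\star_M]}{\mathbb E_\mu[\mathcal E^\star_M]}.
$$

Here $0/0=0$ and $x/0=\infty$ for $x>0$. A bound containing an infinite coefficient is read as vacuous.

The following are the two theorems of Bhardwaj et al., with their unspecified constants made explicit.

**Theorem 1 (Absolute performance).** *Suppose Assumption 1 holds. Let $\delta\in(0,1]$ and $\alpha=3\log(|\mathcal M|/\delta)$. With probability at least $1-\delta$, for every reference policy $\pi_{\rm ref}$ and every $\pi^\dagger\in\Pi$,*

$$
J(\pi^\dagger)-J(\hat\pi)\le\Big(\sqrt{\mathfrak C_{\mathcal M}(\pi^\dagger)}+\sqrt{\mathfrak C_{\mathcal M}(\pi_{\rm ref})}\Big)\frac{V_{\max}}{1-\gamma}\sqrt{\frac{32\log(|\mathcal M|/\delta)}{n}}.
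$$

The second theorem needs no coverage and allows any larger radius.

**Theorem 2 (Robust strong policy improvement).** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1]$. With probability at least $1-\delta$, we have $J(\hat\pi)\ge J(\pi_{\rm ref})$ for every $\alpha\ge3\log(|\mathcal M|/\delta)$.*

Both conclusions hold on the same event. Appendix A contains the complete proofs, including those of the two textbook lemmas they use.

## 4 Discussion

*Which parts of the earlier arguments are no longer needed?*

**Keeping the true model needs no separate bound.** Lemma 5 bounds a model's population error by its excess empirical loss plus a logarithmic term. Since the error is nonnegative, the same inequality says that no model beats the truth by more than that term.

**Rewards need no regression analysis.** The squared loss is one factor in the Hölder inequality that already handles the transitions. There is no Bernstein inequality and no separate event for rewards. With deterministic rewards, this factor is constant given $(s,a)$, and even Hoeffding's lemma can be dropped.

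**Transitions need no intermediate divergence.** The shortest earlier treatment of a combined loss that we know, that of Agarwal and Zhang (2022), first separates rewards from transitions and then relates the transition term to Hellinger distance. Reaching Definition 1 would take a further comparison with total variation. Inequality (5) below goes from the combined loss to $\mathcal E^\star_M$ in one step. It also needs no second dataset or decoupling lemma.

## 5 Conclusion

The statistical content of ARMOR's guarantees is a three-factor Hölder inequality followed by Markov's inequality. Our contribution is this shorter argument, and the rates are those of the original paper. The **limitations** of the original theorems also remain: the model class is finite and realizable, and the game (3) is solved exactly. We make no claim about ARMOR's neural network implementation.

## A Proofs for Section 3

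Write $\Lambda=\log(|\mathcal M|/\delta)$. For a model $M$ and a pair $(s,a)$, abbreviate

$$
p=P^\star(\cdot\mid s,a),\qquad q=P_M(\cdot\mid s,a),\qquad \tau=\mathrm{TV}(p,q),\qquad u=\frac{R_M(s,a)-R^\star(s,a)}{V_{\max}}.
$$

Thus $\mathcal E^\star_M=\tau^2+u^2\in[0,2]$.

### A.1 Technical Tools

The first tool is due to Hoeffding (1963). The second is a standard form of the simulation lemma of Kearns and Singh (2002).

**Lemma 3 (Hoeffding's lemma).** *If $\xi$ has mean zero and lies in an interval of length at most $1$, then $\mathbb E[e^{t\xi}]\le e^{t^2/8}$ for all $t\in\mathbb R$.*

*Proof.* The function $t\mapsto\log\mathbb E[e^{t\xi}]$ and its derivative vanish at $0$. Its second derivative is the variance of $\xi$ under the law tilted by $e^{t\xi}$, which is at most $1/4$. Integrate twice. ∎

**Lemma 4 (Simulation lemma).** *For every model $M$ and policy $\pi$,*

$$
|J_M(\pi)-J(\pi)|\le\frac{V_{\max}}{1-\gamma}\sqrt{2\,\mathbb E_{d^\pi}[\mathcal E^\star_M]}.
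$$

*Proof.* Put $V=V_M^\pi$. Along a trajectory of $\pi$ in $M^\star$, telescoping gives $J_M(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E[V(s_t)-\gamma V(s_{t+1})]$. Expand $V(s_t)$ by the Bellman equation of $M$ and subtract $J(\pi)$ to get

$$
J_M(\pi)-J(\pi)=\frac1{1-\gamma}\,\mathbb E_{d^\pi}\Big[R_M-R^\star+\gamma\int(q-p)V\Big].
$$

Since $0\le V\le V_{\max}$, the bracket has absolute value at most $V_{\max}(|u|+\tau)\le V_{\max}\sqrt{2\mathcal E^\star_M}$. Apply Jensen's inequality. ∎

### A.2 One Guarantee for the Model Fitting Loss

**Lemma 5.** *With probability at least $1-\delta$, every $M\in\mathcal M$ satisfies*

$$
\frac{3n}{8}\,\mathbb E_\mu[\mathcal E^\star_M]\le\mathcal E_{\mathcal D}(M)-\mathcal E_{\mathcal D}(M^\star)+3\Lambda. \tag{4}
$$

*Proof.* Fix $M$, and let $X$ be the contribution of one sample to $\mathcal E_{\mathcal D}(M)-\mathcal E_{\mathcal D}(M^\star)$. Condition on $(s,a)$, and set

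$$
w=\frac{q(s')}{p(s')},\qquad \xi=\frac{r-R^\star(s,a)}{V_{\max}}.
$$

Almost surely $p(s')>0$. If $q(s')=0$, then $X=+\infty$ and we read $e^{-X}=0$. Expanding the squares in (2) gives $X=-\log w+u^2-2u\xi$, that is,

$$
e^{-X}=\min(w,1)\cdot\max(w,1)\cdot e^{2u\xi-u^2}.
$$

By (1), the first two factors have conditional means at most $1-\tau$ and $1+\tau$. By Lemma 3 with $t=2u$, the third has conditional mean at most $e^{-u^2/2}$. Hölder's inequality with exponents $(3,3,3)$, which needs no independence between the factors, gives

$$
\mathbb E\big[e^{-X/3}\mid s,a\big]\le\Big[(1-\tau)(1+\tau)\,e^{-u^2/2}\Big]^{1/3}\le e^{-\mathcal E^\star_M/6}\le1-\frac{\mathcal E^\star_M}{8}. \tag{5}
$$

The last step uses $e^{-x/6}\le\frac{6}{6+x}\le1-\frac x8$ for $x\in[0,2]$.

Averaging (5) over $(s,a)\sim\mu$ yields $\mathbb E[e^{-X/3}]\le\exp(-\mathbb E_\mu[\mathcal E^\star_M]/8)$. The $n$ samples are independent, so each term of

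$$
Z=\sum_{M\in\mathcal M}\exp\left(\frac n8\,\mathbb E_\mu[\mathcal E^\star_M]-\frac{\mathcal E_{\mathcal D}(M)-\mathcal E_{\mathcal D}(M^\star)}{3}\right)
$$

has mean at most $1$. By Markov's inequality, $Z\le|\mathcal M|/\delta$ with probability at least $1-\delta$. On this event every term is at most $e^\Lambda$, and taking logarithms gives (4). ∎

### A.3 Proof of Main Theorems

Work on the event of Lemma 5, which does not depend on $\alpha$ or on any policy. Let $\alpha\ge3\Lambda$. The left side of (4) is nonnegative, so $\mathcal E_{\mathcal D}(M^\star)\le\mathcal E_{\mathcal D}(M)+\alpha$ for all $M\in\mathcal M$. With Assumption 1, this gives $M^\star\in\mathcal M_\alpha$. Hence, by (3), every $\pi^\dagger\in\Pi$ satisfies

$$
J(\hat\pi)-J(\pi_{\rm ref})\ \ge\ \min_{M\in\mathcal M_\alpha}\big[J_M(\hat\pi)-J_M(\pi_{\rm ref})\big]\ \ge\ \min_{M\in\mathcal M_\alpha}\big[J_M(\pi^\dagger)-J_M(\pi_{\rm ref})\big]. \tag{6}
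$$

*Proof of Theorem 2.* By Assumption 2, we may take $\pi^\dagger=\pi_{\rm ref}$ in (6). The right side is then zero. ∎

*Proof of Theorem 1.* Here $\alpha=3\Lambda$. Let $M$ attain the last minimum in (6). Rearranging,

$$
J(\pi^\dagger)-J(\hat\pi)\le\big[J(\pi^\dagger)-J_M(\pi^\dagger)\big]+\big[J_M(\pi_{\rm ref})-J(\pi_{\rm ref})\big]. \tag{7}
$$

Since $M\in\mathcal M_\alpha$ and $M^\star\in\mathcal M$, we have $\mathcal E_{\mathcal D}(M)-\mathcal E_{\mathcal D}(M^\star)\le3\Lambda$. Then (4) gives $\mathbb E_\mu[\mathcal E^\star_M]\le16\Lambda/n$. By Lemma 4 and Definition 1, every policy $\pi$ satisfies

$$
|J_M(\pi)-J(\pi)|\le\frac{V_{\max}}{1-\gamma}\sqrt{\frac{32\,\mathfrak C_{\mathcal M}(\pi)\,\Lambda}{n}}.
$$

Apply this to both brackets in (7). ∎

## B Related Work

ARMOR and its guarantees are due to Bhardwaj et al. (2023), with a preliminary version by Xie et al. (2022). Our passage from an accurate version space to the theorems, through (6), (7) and the simulation lemma, is theirs. What we replace is their statistical analysis. Uehara and Sun (2022) earlier proved a corresponding bound for absolute pessimism with known rewards, including for a likelihood-ratio version space. Relative pessimism was introduced in the model-free setting by Cheng et al. (2022). Jiang and Xie (2025) survey the area.

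The use of a fractional moment of the likelihood ratio together with Markov's inequality is classical in density estimation (Barron and Cover, 1991; Zhang, 2006). It also underlies the lemmas of Agarwal et al. (2020) used in the original proof. The identity $pq=\min(p,q)\max(p,q)$, followed by Cauchy–Schwarz, is the usual proof of Le Cam's inequality (see Tsybakov, 2009, Lemma 2.3).

The closest antecedent of Lemma 5 is in online RL. Agarwal and Zhang (2022, Appendix B) analyze posterior sampling with a loss that combines a transition log-likelihood and a squared reward error. They split an exponential moment into optimism, reward and transition terms, then treat the reward by Hoeffding's lemma and the transitions by Hellinger distance. Our handling of the reward factor follows the same idea. Chen et al. (2022) analyze aggregation, posterior sampling and optimistic maximum likelihood under a similar Hellinger-plus-reward divergence. The step specific to the present proof is to place Le Cam's two factors and the reward factor in a single Hölder inequality, from which all the concentration that ARMOR needs follows at once.
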